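\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Gershgorin Certificates for\\ $\mathcal{L}$-Lipschitz Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lipschitz constant of a deep residual network can be certified by a Linear Matrix Inequality (LMI), and Gershgorin discs turn this LMI into closed-form constraints. Juston et al.\ found that the resulting networks lose their non-linearity, and called for better eigenvalue estimates and parameterizations. This paper determines what a Gershgorin certificate can achieve with unlimited depth and width. For an activation with slope bounds $m<L$, the answer is governed by $\kappa=\min\{1,|L+m|/(L-m)\}$. Every $\pm1$ labeling of $\{\pm1\}^d$ is $1$-Lipschitz, but the certified constant needed to fit all labelings lies between $2^{\kappa d/2}$ and $e^{\kappa d/2}$, up to polynomial factors. The loss is therefore polynomial exactly when $L+m=0$. In dimension $d>2/\kappa$, a generic $1$-Lipschitz function cannot be approximated under any finite certified constant. The lower bounds hold for every eigenvalue criterion that ignores the signs of the off-diagonal entries. Gershgorin certificates are sums of squares of forms in two variables. Allowing three variables removes the exponential loss for every activation.
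\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} classifier with a known Lipschitz constant converts its output margin into a radius within which no perturbation can change its decision \cite{Tsuzuku}. This guarantee is useful only if the certified networks can fit the data with a good margin. A certificate should therefore be judged by the class of functions that it admits.

Many Lipschitz architectures are solutions of the LMI of Fazlyab et al.\ \cite{Fazlyab}. For single layers, diagonal dominance gives effective closed-form solutions \cite{Prach,Araujo}. Juston et al.\ \cite{Juston} applied the Gershgorin circle theorem to the whole LMI of a residual block with several inner layers. Their networks failed to fit even a sine wave. They attributed this to accumulated approximations, and proposed other eigenvalue estimates and parameterizations as future work. A later paper solves the LMI by factorization instead \cite{LDLT}. Neither determines whether the failure is inherent in the Gershgorin approach.

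The exact LMI is not the obstacle for ReLU. Goujon \cite{Goujon} proved that spectrally normalized ReLU networks approximate every $1$-Lipschitz map; see also \cite{Murari}. On the negative side, ReLU networks with bounded $\infty$-norms or bounded path norm have bounded second-order variation along lines \cite{Huster,Neumayer,Nakhleh}. That argument depends on the shape of ReLU. The capacity bounds of \cite{Golowich,Barron,Nakhleh} for these norms cover more activations but grow with the depth, so they do not exclude universality. Moreover, for non-monotone activations such as GELU and SiLU, a Gershgorin certificate does not bound the path norm.

\subsection{Contributions}

This paper determines the expressive cost of the Gershgorin certificate for every slope-restricted activation, up to a constant factor in the exponent (Theorem~\ref{thm:main}). The exponent is exact for monotone activations and when $L+m=0$. It is located within $6\%$ for GELU and SiLU.

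The central step is an interpolation inequality. The Gershgorin row conditions control both a Euclidean norm and a path norm of each layer, and the arithmetic--geometric mean inequality combines the two with weights $1-\kappa$ and $\kappa$. A certified block therefore has gain at most $\Lc$ on the corresponding interpolation space. A Gaussian shift argument bounds the capacity of that space without reference to depth. In the other direction, a construction based on the Hadamard transform nearly attains the bound. The same construction shows that the next level of the sum-of-squares hierarchy has only polynomial cost.

\section{LMI Formulation}

A residual block with $n\ge2$ inner layers is the map $w_0\mapsto y$ given by
\begin{equation}
w_l=\sigma(C_lw_{l-1}+b_l)\quad(1\le l\le n),\qquad y=Aw_0+Bw_n .
\end{equation}
The activation acts element-wise, and its difference quotients (slopes) lie in $[m,L]$, where $m<L$. In \cite{Juston}, $A$ and $B$ are diagonal. Here $A$ is diagonal, possibly rectangular, and $B$ is any matrix with at most one non-zero entry in each column.

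For diagonal multipliers $\Lambda_l\succ0$, the LMI of \cite{Juston} is $M\preceq0$, where for $z=(z_0,\dots,z_n)$
\begin{equation}\label{eq:M}
z^\top Mz=\|Az_0+Bz_n\|^2-\Lc^2\|z_0\|^2
+2\sum_{l=1}^n(z_l-mC_lz_{l-1})^\top\Lambda_l(LC_lz_{l-1}-z_l).
\end{equation}
Substituting the difference of two trajectories for $z$ shows that the block is then $\Lc$-Lipschitz. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $|\cdot|$ is the element-wise modulus.

Let $\widehat M$ be obtained from $M$ by replacing the off-diagonal entries by their moduli. The following equivalence is known \cite{Boman}; see also \cite{Ahmadi}.

\begin{lemma}\label{lem:equiv}
For a symmetric matrix $M$, the following are equivalent.
\begin{enumerate}
\item[(i)] $-z^\top Mz$ is a sum of squares of linear forms, each in at most two variables.
\item[(ii)] $\widehat M\preceq0$.
\item[(iii)] $\widehat Mq\le0$ for some vector $q$ with positive entries.
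\end{enumerate}
\end{lemma}
\begin{proof}
Assume (i), and replace each square $(\alpha z_u+\beta z_v)^2$ by $(|\alpha|z_u-|\beta|z_v)^2$. This gives $M'\preceq0$ with the same diagonal as $M$ and with $M'_{uv}\ge|M_{uv}|$ for $u\ne v$. Hence $z^\top\widehat Mz\le|z|^\top M'|z|\le0$, which is (ii). The Perron--Frobenius theorem, applied to each irreducible block of $\widehat M$, gives (iii) from (ii). Finally, (iii) gives (i) because
\[
-z^\top Mz=\sum_{u<v}|M_{uv}|q_uq_v\Big(\frac{z_u}{q_u}-\operatorname{sign}(M_{uv})\frac{z_v}{q_v}\Big)^2-\sum_u\frac{(\widehat Mq)_u}{q_u}z_u^2 .\qedhere
\]
\end{proof}

Condition (iii) says that, after a diagonal scaling, all Gershgorin discs lie in the closed left half-plane. The constraints of \cite{Juston} use $q=\mathbf 1$. More generally, a valid test for $M\preceq0$ that reads only the diagonal and the moduli of the other entries cannot distinguish $M$ from $\widehat M$. It therefore implies (ii). This covers the criteria of Ostrowski, Brauer and Brualdi.

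A block is called \emph{$k$-certified} with constant $\Lc$ if, for some multipliers, $-z^\top Mz$ is a sum of squares of linear forms in at most $k$ variables each. Thus $k=2$ is the Gershgorin certificate, and unrestricted $k$ is the exact LMI. A \emph{$k$-certified network} is a function
\[
f(x)=c^\top(F_T\circ\dots\circ F_1)(x)+c_0,
\]
where the blocks $F_t$ are $k$-certified with constants $\Lc_t$. Its constant is $\|c\|\prod_t\Lc_t$. There is no restriction on the number of blocks, their depths, their widths or their biases.

Fix a non-affine Lipschitz activation $\sigma$, and let $m$ and $L$ be the infimum and supremum of its slopes. The \emph{price} $\Pi_k(d)$ is the infimum of all $\Lc$ such that, for every $s:\{\pm1\}^d\to\{\pm1\}$, some $k$-certified network with constant at most $\Lc$ satisfies $s(x)f(x)\ge1$ on $\{\pm1\}^d$. Every such $s$ is $1$-Lipschitz, so a lossless method would have price $1$. Define
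\begin{equation}
\kappa=\min\Big\{1,\frac{|L+m|}{L-m}\Big\},\qquad
\tau=\frac{\sqrt2\,\kappa+\sqrt{1+\kappa^2}}{1+\kappa}.
\end{equation}
Since $\sqrt{1+\kappa^2}\le1+\kappa^2/2$, one has $\tau\le1+\kappa/2\le e^{\kappa/2}$. For $\kappa=1$, $\tau=\sqrt2$.

\begin{theorem}\label{thm:main}
There are an absolute constant $K_0$ and a constant $K_\sigma$, depending only on $\sigma$, such that the following hold for all $d\ge2$.
\begin{enumerate}
\item[(a)] $\displaystyle \frac{2^{\kappa d/2}}{K_0\,d}\le\Pi_2(d)\le d^{K_\sigma}\tau^d$.
\item[(b)] $\Pi_3(d)\le d^{K_\sigma}$.
\item[(c)] If $\kappa d>2$, then outside a meagre set, no $1$-Lipschitz function on $[-1,1]^d$ is a uniform limit of $2$-certified networks with bounded constants.
\end{enumerate}
The lower bound in (a), and part (c), remain true when each neuron has its own activation with slopes in $[m,L]$.
\end{theorem}

Multiplying $\sigma$ by a non-zero constant, and adjusting the outgoing weights and the multipliers, changes $M$ by a diagonal congruence. This preserves $\kappa$ and $k$-certification. It is therefore assumed from now on that $L=1\ge|m|$. Put $a=\max\{-m,0\}$. Then
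\begin{equation}\label{eq:kappa}
(1+a)\kappa=1-a,\qquad(1+a)(1-\kappa)=2a .
\end{equation}

\section{Limits of the Gershgorin Solution}

In this section $\kappa>0$. A function $\phi:\R\to\R$ is called \emph{admissible} if its slopes lie in $[-a,1]$. Each neuron applies an admissible function to its input, with the bias included in $\phi$.

\subsection{A scale of seminorms}

Fix $N\ge2$ points of $[-1,1]^d$ and identify functions on them with vectors in $\R^N$. In particular, the coordinates $x_1,\dots,x_d$ and all neurons are such vectors. Write $h^\circ$ for $h$ minus its mean, and $\osc h=\max h-\min h$.

Let $\Pc$ be the smallest convex set that contains $\pm x_1,\dots,\pm x_d$ and is closed under $h\mapsto\phi(h)$ for admissible $\phi$. It is invariant under adding constants. It is also symmetric, since $t\mapsto-\phi(-t)$ is admissible whenever $\phi$ is. Define
\[
[h]_0=\|h^\circ\|/\sqrt N,\qquad[h]_1=\inf\{t>0:h\in t\Pc\}\in[0,\infty].
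\]
These are the standard deviation and a path seminorm. They are interpolated by the real method \cite{Bergh}: for $0<\kappa<1$,
\[
K(t,h)^2=\inf_{h'}\big\{[h-h']_0^2+t^2[h']_1^2\big\},\qquad
[h]_\kappa^2=\frac{\int_0^\infty K(t,h)^2\,t^{-2\kappa-1}\,dt}{\int_0^\infty\min\{1,t^2\}\,t^{-2\kappa-1}\,dt}.
\]
By Minkowski's inequality, $[\cdot]_\kappa$ is a seminorm. The use of this method for non-linear maps is classical \cite{Tartar}. Interpolation between the Euclidean norm of a matrix and the norm of its modulus is studied in \cite{Pisier}.

\begin{lemma}\label{lem:norm}
For $0<\kappa\le1$, admissible $\phi$ and $t>0$,
\[
[\phi(h)]_\kappa\le[h]_\kappa,\qquad[x_i]_\kappa\le1,\qquad K(t,h)\le t^\kappa[h]_\kappa .
\]
\end{lemma}
\begin{proof}
Since $\phi(t\,\cdot)/t$ is admissible, $[\phi(h)]_1\le[h]_1$. The other two claims for $\kappa=1$ are immediate.

Let $\kappa<1$. Given $h'$, add a constant to it so that $h-h'$ has mean zero. Then
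\[
[\phi(h)-\phi(h')]_0\le\|h-h'\|/\sqrt N=[h-h']_0 .
\]
Hence $K(t,\phi(h))\le K(t,h)$, which gives the first claim. The second follows from $K(t,x_i)\le\min\{1,t\}$. The third follows by integrating $K(t',h)^2\ge\min\{1,(t'/t)^2\}K(t,h)^2$ over $t'$.
\end{proof}

The next two subsections show that a $2$-certified block with constant $\Lc$ satisfies
\begin{equation}\label{eq:gain}
\sum_i[y_i]_\kappa^2\le\Lc^2\sum_u[w_{0,u}]_\kappa^2 .
\end{equation}
Two structural facts are used. First, $W=[A\ B]$ has at most one non-zero entry per column, so $|W^\top W|=|W|^\top|W|$. Second, since $n\ge2$ and $A^\top A$ is diagonal, each off-diagonal entry of $M$ comes from just one of the matrices $W^\top W$, $(1+m)\Lambda_lC_l$ (or its transpose) and $-2mC_l^\top\Lambda_lC_l$. Below, $c_{vu}$ is the weight from neuron $u$ to neuron $v$, and $\lambda_v$ is the multiplier of $v$.

\subsection{Monotone activations}

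\begin{theorem}\label{thm:monotone}
If $m\ge0$, a $2$-certified block satisfies $\big\||A|+|B||C_n|\cdots|C_1|\big\|\le\Lc$. In particular, \eqref{eq:gain} holds with $\kappa=1$.
\end{theorem}
\begin{proof}
Take $z_0\ge0$ and $z_l=|C_l|z_{l-1}$. Discarding the off-diagonal entries of $C_l^\top\Lambda_lC_l$ can only decrease $z^\top\widehat Mz$, so
\[
0\ge z^\top\widehat Mz\ge\big\||A|z_0+|B|z_n\big\|^2-\Lc^2\|z_0\|^2+2m\sum_v\lambda_v\Big(z_v^2-\sum_uc_{vu}^2z_u^2\Big).
\]
The last sum is non-negative because $z_v=\sum_u|c_{vu}|z_u$. This proves the norm bound. For the choice $z_{0,u}=[w_{0,u}]_1$, Lemma~\ref{lem:norm} and induction give $[w_v]_1\le z_v$ for all neurons, and \eqref{eq:gain} follows.
\end{proof}

\subsection{Non-monotone activations}

When $m<0$, cancellation inside $C_l^\top\Lambda_lC_l$ allows the path norm to grow exponentially with the depth. The interpolated seminorm remains controlled.

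\begin{theorem}\label{thm:interp}
If $m=-a$ with $0<a<1$, a $2$-certified block satisfies \eqref{eq:gain}.
\end{theorem}
\begin{proof}
Take $q$ from Lemma~\ref{lem:equiv}(iii). For $u$ in layer $l-1$ and $v$ in layer $l$, define
\[
\alpha_u=\sum_{u'}|(C_l^\top\Lambda_lC_l)_{uu'}|\frac{q_{u'}}{q_u},\qquad
\beta_u=\sum_{v'}\lambda_{v'}|c_{v'u}|\frac{q_{v'}}{q_u},\qquad
r_v=\sum_{u'}|c_{vu'}|\frac{q_{u'}}{q_v},
\]
and
\[
O_u=2a\alpha_u+(1-a)\beta_u,\qquad I_v=\lambda_v\big(2-(1-a)r_v\big).
\]
For $u$ in layer $0$ or $n$, let $\omega_u=\sum_{u'}|(W^\top W)_{uu'}|q_{u'}/q_u$. The rows of $\widehat Mq\le0$ read
\begin{equation}\label{eq:rows}
\omega_u+O_u\le\Lc^2\ \ (\text{layer }0),\qquad
O_u\le I_u\ \ (\text{layers }1,\dots,n-1),\qquad
\omega_u\le I_u\ \ (\text{layer }n).
\end{equation}
In particular, $I_v\ge0$. The following bound, valid for any symmetric $Q$, is also needed:
\begin{equation}\label{eq:schur}
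\sum_{u,u'}|Q_{uu'}|t_ut_{u'}\le\sum_ut_u^2\sum_{u'}|Q_{uu'}|\frac{q_{u'}}{q_u}.
\end{equation}
It follows from $2t_ut_{u'}\le t_u^2q_{u'}/q_u+t_{u'}^2q_u/q_{u'}$.

\emph{One layer.} Fix $l$. Let $h_u\in\R^N$ be arbitrary and put $p_v=\sum_uc_{vu}h_u$. Zero rows and columns of $C_l$ contribute nothing, so assume $r_v,\alpha_u,\beta_u>0$. Since $[\cdot]_0$ comes from an inner product, \eqref{eq:schur} gives
\begin{equation}\label{eq:end0}
\sum_v\lambda_v[p_v]_0^2\le\sum_u\alpha_u[h_u]_0^2 .
\end{equation}
The triangle and Cauchy--Schwarz inequalities give $[p_v]_1^2\le r_vq_v\sum_u|c_{vu}|[h_u]_1^2/q_u$, and hence
\begin{equation}\label{eq:end1}
\sum_v\frac{\lambda_v}{r_v}[p_v]_1^2\le\sum_u\beta_u[h_u]_1^2 .
\end{equation}
Apply \eqref{eq:end0} to $h_u-h_u'$, add $t^2$ times \eqref{eq:end1} applied to $h_u'$, and minimize over each $h'_u$. This gives
\[
\sum_v\lambda_vK\big(t/\sqrt{r_v},\,p_v\big)^2\le\sum_u\alpha_uK\big(t\sqrt{\beta_u/\alpha_u},\,h_u\big)^2 .
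\]
Integrating against $t^{-2\kappa-1}dt$ and rescaling $t$ in each term yields
\[
\sum_v\lambda_vr_v^{-\kappa}[p_v]_\kappa^2\le\sum_u\alpha_u^{1-\kappa}\beta_u^\kappa[h_u]_\kappa^2 .
\]
By \eqref{eq:kappa}, the tangent line of the convex function $r^{-\kappa}$ at $r=1$ and the arithmetic--geometric mean inequality give, respectively,
\[
2-(1-a)r\le(1+a)r^{-\kappa},\qquad(1+a)\alpha^{1-\kappa}\beta^\kappa\le2a\alpha+(1-a)\beta .
\]
Now take $h_u=w_u$. Lemma~\ref{lem:norm} gives $[w_v]_\kappa\le[p_v]_\kappa$, and therefore
\begin{equation}\label{eq:layer}
\sum_{v\in\text{layer }l}I_v[w_v]_\kappa^2\le\sum_{u\in\text{layer }l-1}O_u[w_u]_\kappa^2 .
\end{equation}

\emph{The whole block.} Chaining \eqref{eq:layer} through the last and middle rows of \eqref{eq:rows} gives
\[
\sum_{v\in\text{layer }n}\omega_v[w_v]_\kappa^2\le\sum_{u\in\text{layer }0}O_u[w_u]_\kappa^2 .
\]
The triangle inequality, the identity $|W^\top W|=|W|^\top|W|$ and \eqref{eq:schur} then give
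\[
\sum_i[y_i]_\kappa^2\le\sum_{u\in\text{layers }0,n}\omega_u[w_u]_\kappa^2\le\sum_{u\in\text{layer }0}(\omega_u+O_u)[w_u]_\kappa^2 .
\]
The first rows of \eqref{eq:rows} complete the proof.
\end{proof}

\subsection{The path seminorm at unlimited depth}

The next lemma bounds the size of $\Pc$. Its proof carries out each activation as a motion in the plane, in the manner of the leapfrog lemma \cite{Bezdek}. The particular spiral also appears in \cite{Goujon}. The final step is an elementary form of the change of Gaussian measure under monotone shifts \cite{Ustunel}.

\begin{lemma}\label{lem:width}
Let $g$ be a standard Gaussian vector in $\R^N$ and $\Xi=N^{-1}\sup_{h\in\Pc}\ip{g}{h^\circ}$. For an absolute constant $K_1\ge1$,
\[
\E\,\Xi\le K_1\kappa^{-3/2}\sqrt{\log(dN)/N}.
\]
\end{lemma}
\begin{proof}
Identify $\mathbb C^N$ with $\R^{2N}$, with the real inner product. Let $J=\lceil5/\kappa\rceil$, $\vartheta=\pi/J$, and
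\[
\zeta_j=(\cos\vartheta)^je^{\mathrm ij\vartheta},\qquad\nu_j=\mathrm ie^{\mathrm ij\vartheta}.
\]
Then $\zeta_j\perp\nu_j$, and $\zeta_j-\zeta_{j-1}=\ell_j\nu_j$ with $\ell_j=(\cos\vartheta)^{j-1}\sin\vartheta\in(0,\vartheta]$. Also $\zeta_J=-\rho$, where $\rho\ge1-\pi^2/(2J)\ge1-\kappa\ge a$.

\emph{Subdividing an activation.} For admissible $\phi$, put $\psi(t)=(t-\phi(t))/(1+\rho)$. Its slopes lie in $[0,1]$. For $h\in\R^N$ define the stages
\[
X_j=h-\psi(h)+\zeta_j\psi(h)\in\mathbb C^N,\qquad X_0=h,\quad X_J=\phi(h).
\]
The component of $X_j$ along $\nu_j$ is
\begin{equation}\label{eq:component}
-\sin(j\vartheta)\,\big(h-\psi(h)\big),
\end{equation}
which is an element-wise non-increasing function of $h$. Since $1-|t|\ge\kappa(1-t)$ on $[-a,1]$,
\begin{equation}\label{eq:osc}
\osc h-\osc\phi(h)\ge\int_{\min h}^{\max h}(1-|\phi'|)\ge\kappa\int_{\min h}^{\max h}(1-\phi')\ge\kappa\osc\psi(h).
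\end{equation}

\emph{The first maximizer.} Fix a finite subset of $\Pc$. List all steps of its construction in order, starting with the vectors $\pm x_i$ and inserting the stages of every activation. Each entry $\alpha$ of this finite list has a vector $X_\alpha$. Give it also a number $o_\alpha$. For coordinates and convex combinations, $o_\alpha=\osc X_\alpha$. For stage $j$ of $h\mapsto\phi(h)$,
\[
o_\alpha=(1-j/J)\osc h+(j/J)\osc\phi(h).
\]
Let $G=g+\mathrm ig'$, where $g'$ is an independent copy of $g$. For $\eta>0$, define the score of $\alpha$ as
\[
\ip{G}{X_\alpha^\circ}+(\pi\eta/\kappa)\,o_\alpha .
\]
The \emph{winner} is the first entry with maximal score. It is not a convex combination, because $\osc$ is convex and the ingredients appear earlier.

Suppose that the winner is stage $j\ge1$ of $h\mapsto\phi(h)$. It strictly beats stage $j-1$, so \eqref{eq:osc} and $\ell_j\le\pi/J$ give
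\[
\ip{G}{\nu_j\psi(h)^\circ}>\eta\osc\psi(h).
\]
Let $T_p(h)$ be the set of indices of the $p$ largest entries of $h$, with ties broken by index. Since $\psi$ is non-decreasing, $\psi(h)^\circ$ is a non-negative combination of the vectors $\mathbf 1_{T_p(h)}^\circ$, $1\le p<N$, with total weight $\osc\psi(h)$. Hence, for some $p$, the winner $\alpha$ satisfies
\begin{equation}\label{eq:event}
\ip{G}{V_\alpha}>\eta,\qquad\text{where }V_\alpha=\nu_j\mathbf 1_{T_p(h)}^\circ .
\end{equation}

\emph{Shifting the events.} Fix $j$ and $p$. For each entry $\alpha$ that is a $j$-th stage, let $E_\alpha$ be the set of $G$ for which $\alpha$ wins and \eqref{eq:event} holds. By \eqref{eq:component}, $T_p(h)$ minimizes the sum of the $\nu_j$-components of $X_\alpha$ among all sets of size $p$. For two such entries, this gives $\ip{V_\alpha}{X_\alpha^\circ}\le\ip{V_\beta}{X_\alpha^\circ}$. Adding the same inequality with $\alpha$ and $\beta$ exchanged,
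\begin{equation}\label{eq:mono}
\ip{V_\alpha-V_\beta}{X_\alpha^\circ-X_\beta^\circ}\le0 .
\end{equation}
If $G\in E_\alpha$ and $G'\in E_\beta$ with $\alpha\ne\beta$, comparing scores gives $\ip{G-G'}{X_\alpha^\circ-X_\beta^\circ}>0$. The inequality is strict because the later entry must strictly beat the earlier one. By \eqref{eq:mono}, the translates $E_\alpha-tV_\alpha$ are therefore pairwise disjoint for every $t>0$.

Take $t=\eta/N$. On $E_\alpha$, the translation multiplies the Gaussian density by
\[
\exp\big(t\ip{G}{V_\alpha}-t^2\|V_\alpha\|^2/2\big)\ge e^{\eta^2/(2N)} .
\]
The translates have total probability at most $1$, so $\sum_\alpha\Pr(E_\alpha)\le e^{-\eta^2/(2N)}$. This bound does not depend on the length of the list.

\emph{Conclusion.} Take a union bound over $(j,p)$ and over the $2d$ events $\ip{g}{\pm x_i^\circ}>\eta$. Outside these events the winner is some $\pm x_i$, and its score is at most $\eta+2\pi\eta/\kappa\le8\eta/\kappa$. Exhausting a countable dense subset of $\Pc$ by finite subsets gives
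\[
\Pr(N\Xi>8\eta/\kappa)\le(JN+2d)\,e^{-\eta^2/(2N)} .
\]
Integrating this tail gives $\E\,\Xi\le8\big(1+\sqrt{2\log(JN+2d)}\big)/(\kappa\sqrt N)$. Since $J\le6/\kappa$, the lemma follows.
\end{proof}

\subsection{Capacity of the certified networks}

\begin{theorem}\label{thm:capacity}
For any $N\ge2$ points of $[-1,1]^d$, and with an absolute constant $K_2$,
\begin{equation}\label{eq:capacity}
\E\sup_f\frac1N\ip{g}{f^\circ}\le K_2\,\Lc\sqrt d\,\Big(\frac{\log(dN)}N\Big)^{\kappa/2},
\end{equation}
where $f$ ranges over all $2$-certified networks with constant at most $\Lc$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:gain} to each block and the Cauchy--Schwarz inequality to the read-out. Since $[x_i]_\kappa\le1$, this gives $[f]_\kappa\le\Lc\sqrt d$. For every $h'$ with $[h']_1<\infty$,
\[
\frac1N\ip{g}{f^\circ}\le\frac{\|g\|}{\sqrt N}[f-h']_0+\Xi\,[h']_1 .
\]
Minimizing over $h'$ and using Lemma~\ref{lem:norm},
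\[
\frac1N\ip{g}{f^\circ}\le\Big(\frac{\|g\|}{\sqrt N}+\frac\Xi t\Big)K(t,f)\le\Big(\frac{\|g\|}{\sqrt N}+\frac\Xi t\Big)t^\kappa\Lc\sqrt d .
\]
Let $t$ be the bound of Lemma~\ref{lem:width}. The bracket then has expectation at most $2$, and $(K_1\kappa^{-3/2})^\kappa$ is bounded on $(0,1]$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a), and of part (c)]
Suppose that a class fits every labeling of the sample with margin $\delta$. Choose the labeling $\operatorname{sign}(g^\circ)$ and use $\ip{g}{f^\circ}=\ip{g^\circ}{f}$. For this class, the left side of \eqref{eq:capacity} is at least $\delta\,\E|g_1^\circ|\ge\delta/2$.

Taking the sample $\{\pm1\}^d$ and $\delta=1$ proves the lower bound in (a) for $\kappa>0$. For $\kappa=0$ it follows from $\Pi_2(d)\ge1$.

For (c), the $1$-Lipschitz functions form a complete metric space under the uniform norm. Let $\mathcal C_\Lc$ be the closed subset of limits of $2$-certified networks with constant at most $\Lc$. It also satisfies \eqref{eq:capacity}. Suppose that it has an interior point $f_0$. Then, for some $\epsilon>0$, it contains $(1-\epsilon)f_0+\epsilon h$ for all $1$-Lipschitz $h$ with $|h|\le1$.

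Take a grid of $N=r^d$ points at mutual distances at least $2/r$. Every assignment of values $\pm1/r$ on the grid extends to such an $h$. The fixed term $(1-\epsilon)f_0$ has mean zero against $g$, so
\[
\frac{\epsilon}{2r}\le K_2\Lc\sqrt d\,\big(r^{-d}\log(dr^d)\big)^{\kappa/2}.
\]
This fails for large $r$ when $\kappa d>2$. Hence every $\mathcal C_\Lc$ is nowhere dense, and the union over integer $\Lc$ is meagre.
\end{proof}

\section{Network Construction}

\subsection{Single layers}

For a matrix $C$, let $Q_C(z',z)=2\ip{z-mCz'}{Cz'-z}$. Say that $C$ has \emph{$k$-gain} $\gamma>0$ if, for some $\theta>0$,
\begin{equation}\label{eq:kgain}
\theta\big(\gamma^2\|z'\|^2-\|z\|^2\big)-Q_C(z',z)
\end{equation}
is a sum of squares of linear forms in at most $k$ variables. For $t>0$, the matrix $tC$ then has $k$-gain $t\gamma$.

Gains multiply along a block. Suppose that $C_l$ has $k$-gain $\gamma_l$ with parameter $\theta_l$. Take $A=0$, $B=I$ and $\Lambda_l=\theta_l^{-1}\prod_{j>l}\gamma_j^2\,I$. Then \eqref{eq:M} telescopes, and the block is $k$-certified with constant $\prod_l\gamma_l$.

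\begin{lemma}\label{lem:gains}
Let $C\ne0$ and $\mu=\big\||C|\big\|$.
\begin{enumerate}
\item[(i)] $C$ has $2$-gain $3\mu$.
\item[(ii)] If $m\le0$ and $C^\top C\preceq I$ is diagonal, the positive root of $\gamma^2=(1-a)\mu\gamma+a$ is a $2$-gain of $C$.
\item[(iii)] If $C^\top C\preceq I$ is diagonal and each row of $C$ has at most two non-zero entries, then $C$ has $3$-gain $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=1+m\in[0,2]$ and $\mu'=\big\||C^\top C|\big\|\le\mu^2$. In both (i) and (ii), the stated $\gamma$ satisfies $\gamma^2\ge S\mu\gamma+|m|\mu'$. Put $\theta=2-S\mu/\gamma\ge1$. After its off-diagonal coefficients are replaced by their moduli, $Q_C$ is at most
\begin{align*}
-2\|z\|^2+2S\mu\|z\|\|z'\|+2|m|\mu'\|z'\|^2
&\le-\theta\|z\|^2+(S\mu\gamma+2|m|\mu')\|z'\|^2\\
&\le\theta\big(\gamma^2\|z'\|^2-\|z\|^2\big).
\end{align*}
Lemma~\ref{lem:equiv} gives (i) and (ii). For (iii), take $\gamma=1$ and $\theta=1-m$. Then \eqref{eq:kgain} equals
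\[
(1-m)\,z'^\top(I-C^\top C)z'+(1+m)\|z-Cz'\|^2 .\qedhere
\]
\end{proof}

Two kinds of layers are available for every non-affine $\sigma$ whose slopes have supremum $1$.

\emph{Affine layers.} Choose $b$ such that $\sigma'(b)$ exists and is close to $1$. As $\epsilon\to0$, the expression $(\sigma(b+\epsilon p)-\sigma(b))/\epsilon$ tends to $\sigma'(b)p$, uniformly on bounded sets. Absorb $\epsilon$ into the current matrix and $1/\epsilon$ into the next matrix or the read-out. The product of the gains is unchanged. Layers without an activation may therefore be used, with arbitrarily small error on a compact set.

\emph{Products of signs.} Choose $b,t$ with $D=\sigma(b+2t)+\sigma(b-2t)-2\sigma(b)\ne0$. For $u,v\in\{\pm1\}$,
\[
\sigma\big(b+t(u+v)\big)+\sigma\big(b-t(u+v)\big)=2\sigma(b)+\tfrac D2(1+uv).
\]
Thus one activated layer and one affine layer multiply any number of disjoint pairs of signs. Both matrices are block diagonal with fixed blocks. By Lemma~\ref{lem:gains}(i), their combined $2$-gain is a constant $\Gamma$ depending only on $\sigma$.

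\subsection{Arbitrary labelings}

The construction evaluates all Boolean functions at the input and then recovers the desired one as a product of two others. This is the self-correction identity for the long code \cite{Bellare}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix a labeling $s$. Let $N=2^d$, and let $R=2^N$ be the number of functions $h:\{\pm1\}^d\to\{\pm1\}$. Write $xy$ for the element-wise product, $\chi_U(x)=\prod_{i\in U}x_i$, and $h=\sum_U\hat h(U)\chi_U$. Averaging over all $h$ shows that $\sum_h\hat h(U)^2=R/N$ for each $U$. The network has five steps.
\begin{enumerate}
\item For each $U\subseteq\{1,\dots,d\}$, list the signs $x_i$, $i\in U$, padded with ones to length $2^{\lceil\log_2d\rceil}$. This affine layer has $\mu\le\sqrt N$. Then $\lceil\log_2d\rceil$ rounds of products give all the $\chi_U(x)$.
\item Form $\hat h(U)\chi_U(x)$ for all pairs $(h,U)$. The columns of this matrix have disjoint supports, so $\mu=\sqrt{R/N}$.
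\item For each $h$, apply the orthogonal Hadamard matrix $\big(N^{-1/2}\chi_U(y)\big)_{y,U}$. The result is $N^{-1/2}h(xy)$ for all pairs $(h,y)$.
\item For each $(h,y)$, define $h'(x')=h(x')s(x'y)$. The map $(h,y)\mapsto(h',y)$ is a permutation, so listing all pairs of signs $\big(h(xy),h'(xy)\big)$ is an affine layer with $\mu=\sqrt{2N}$. One round of products gives $RN$ copies of $h(xy)h'(xy)=s(x)$.
\item Average these copies with a read-out vector of norm $(RN)^{-1/2}$.
\end{enumerate}
The powers of $R$ and $N$ cancel. By Lemma~\ref{lem:gains}(i), the steps other than the third contribute at most $27\sqrt2\,\Gamma^{\lceil\log_2d\rceil+1}$, which is polynomial in $d$.

The Hadamard matrix is a product of $d$ orthogonal matrices, each with two entries $\pm2^{-1/2}$ in every row and column. Each factor has $\mu=\sqrt2$. By Lemma~\ref{lem:gains}(iii), each has $3$-gain $1$, which proves (b).

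If $m\le0$, Lemma~\ref{lem:gains}(ii) gives each factor the $2$-gain
\[
\frac{1-a+\sqrt{1+a^2}}{\sqrt2}=\tau .
\]
If $m>0$, apply the whole transform in one layer. By Lemma~\ref{lem:gains}(i), it has $2$-gain $3\cdot2^{d/2}=3\tau^d$. This proves the upper bound in (a). In all cases, the affine layers are realized with output error at most $1/2$, and the read-out is doubled to restore the margin.
\end{proof}

\subsection{Universality without loss}

For two standard activations, even the polynomial loss disappears. This follows from Goujon's theorem \cite[Theorem~1]{Goujon}: on a compact subset of $\R^d$, every $1$-Lipschitz map into $\R^p$ is a uniform limit of ReLU networks whose weight matrices have spectral norm at most $1$.

\begin{theorem}\label{thm:universal}
On a compact subset of $\R^d$, every $1$-Lipschitz map into $\R^p$ is a uniform limit of single blocks with constant $1$, followed by an output bias, of either of the following kinds:
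\begin{enumerate}
\item[(i)] $3$-certified blocks with the ReLU activation;
\item[(ii)] $2$-certified blocks with the activation $|t|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an approximating ReLU network from Goujon's theorem. On a compact set, either activation acts as the identity after a large bias is added and then removed. Moreover,
\[
\max\{t,0\}=2^{-1/2}\big(2^{-1/2}t+|2^{-1/2}t|\big),
\]
so the network can also be written with the activation $|t|$ and matrices of norm at most $1$.

By the singular value decomposition, each matrix is a product of plane rotations and rectangular diagonal matrices with entries in $[-1,1]$. Make each factor a separate layer. Every layer has $3$-gain $1$ by Lemma~\ref{lem:gains}(iii). For $|t|$ one has $a=1$, and every layer has $2$-gain $1$ by Lemma~\ref{lem:gains}(ii).
\end{proof}

\section{Standard Activations}

Table~\ref{tab} evaluates Theorem~\ref{thm:main}. The exponent interval contains every limit point of $d^{-1}\log_2\Pi_2(d)$. The last column lists the dimensions in which part (c) rules out every finite constant.

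\begin{table}[h]
\centering
\caption{Price of the Gershgorin certificate}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Activation & $[m,L]$ & $\kappa$ & Exponent & No finite constant\\\hline
ReLU, leaky ReLU, ELU, softplus, tanh, sigmoid & $m\ge0$ & $1$ & $0.5$ & $d\ge3$\\\hline
SiLU & $[-0.100,\,1.100]$ & $0.834$ & $[0.416,\,0.437]$ & $d\ge3$\\\hline
GELU & $[-0.129,\,1.129]$ & $0.795$ & $[0.397,\,0.421]$ & $d\ge3$\\\hline
Hardswish & $[-0.5,\,1.5]$ & $0.5$ & $[0.250,\,0.284]$ & $d\ge5$\\\hline
$|t|$, $\sin t$ & $[-1,\,1]$ & $0$ & $0$ & --\\\hline
\end{tabular}
\end{table}

For ReLU, the failure in the experiment of \cite{Juston} is already forced in one dimension. Theorem~\ref{thm:monotone} bounds the path norm of a network with scalar input by $\Lc$. Its derivative then has total variation at most $2\Lc$, and this bound passes to uniform limits \cite{Huster,Neumayer}. The derivative of $\frac12\sin x$ has total variation $4$ on $[-2\pi,2\pi]$. No Gershgorin parameterization with $\Lc<2$ can therefore approximate this $\frac12$-Lipschitz target arbitrarily well. Both classes in Theorem~\ref{thm:universal} can.

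\section{Conclusion}

For the residual networks of \cite{Juston}, the loss of expressiveness is inherent in the certificate whenever $L+m\ne0$. No choice of depth, width, multipliers, scaling or sign-blind eigenvalue criterion avoids a price of $2^{\Theta(\kappa d)}$, up to polynomial factors. Two changes each remove the exponential loss: an activation whose slope interval is symmetric, or a certificate whose squares involve three variables.

Some restriction on the skip path is necessary for the lower bounds, since a block with an orthogonal $A$ and $B=0$ performs a rotation at no cost. The upper bounds concern expressiveness only, and the networks that prove them are very wide. Two questions are left open. The first is the exact exponent for $0<\kappa<1$, which lies between $\kappa/2$ and $\log_2\tau$. The second is the price of the block Gershgorin theorem, which uses the spectral norms of sub-matrices of a fixed size.

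\end{document}
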